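\documentclass{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[letterpaper,margin=1.3in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of Familywise Error Control for\\
Family-Level Gatekeeping with Retesting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gatekeeping procedures with retesting let a clinical trial revisit
a family of hypotheses at a level raised by rejections in other
families. Qiu, Guo and Sarkar proposed a Bonferroni procedure of this
kind and proved that it strongly controls the global familywise error
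rate under arbitrary dependence. We give a three-paragraph proof of
their theorem under the same assumptions. For each family, take the
largest level at which it can be tested while no error has yet been
made. The updating rule gives one linear inequality for each of these
constants, and the sum of the inequalities is the estimate needed for
a union bound. The proof uses no induction, no recursively defined
bounds, no monotonicity of levels and no auxiliary lemma. It also
covers their two-layer procedure, and it extends to arbitrary testing
orders, larger backward transfers and component tests such as
truncated Holm.
\end{abstract}

\section{Introduction}\label{sec:intro}

A clinical trial with primary and secondary objectives usually
divides its significance level among several families of hypotheses.
When a rejection is made, part of that level can be used again
elsewhere. The resulting testing levels depend on the data, so
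control of the global familywise error rate (FWER) does not follow
from the validity of each test at a fixed level.

Parallel and multistage gatekeeping pass levels from earlier families
to later ones \citep{dow2003,dtw2008}. Graphical and recycling
methods pass them between individual hypotheses
\citep{bretz2009,burman2009}. \citet{qyg2026} place whole families
at the nodes of an acyclic graph and prove error control by induction
on the number of its layers.

Other procedures return to families that have already been tested.
Those of \citet{guilbaud2007} and \citet{dkt2011} do so once the
last family is completely rejected, while superchain procedures
\citep{kd2013} also do so after partial rejection.
\citet{qgs2026}, henceforth QGS, allow retesting after partial
rejection with a fixed graph and fixed Bonferroni tests. Their main
result, Theorem~3.1, is strong FWER control under arbitrary
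dependence. Their proof is the only one of which we are aware.
It defines bounds on the levels by a recursion, verifies them by
induction over the tests, and estimates a weighted sum of the bounds
by removing one family at a time with a monotonicity lemma.

This paper gives a shorter proof. Like QGS, we examine the first
false rejection and apply a union bound at nonrandom thresholds.
That device goes back to \citet{holm1979} and underlies the
sequential rejection principle of \citet{gs2010}. Our contribution
is the choice and the estimation of the thresholds. We take them
from the largest levels that the procedure can reach before it errs,
so there is no recursion to set up and no comparison to prove.
We then estimate all of them together by a single summation, which
replaces the monotonicity lemma.

Section~\ref{sec:prelim} gives an example and the notation.
Section~\ref{sec:main} states the procedure and the theorem and
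compares the argument with earlier ones. Section~\ref{sec:extension}
describes a larger class of procedures to which it applies, and
Section~\ref{sec:conclusion} concludes. The complete proof of the
theorem is Appendix~\ref{app:main}; it depends only on
Section~\ref{sec:notation} and Algorithm~\ref{alg:retest}.

\section{Preliminaries}\label{sec:prelim}

We begin with a small case in which the relevant constants can be
read off directly.

\subsection{Motivating example}

\begin{example}[Two-family problem]\label{ex:two}
Take the design in Example~2.1 of QGS, with
$F_1=\{H_{11},H_{12}\}$, $F_2=\{H_{21},H_{22}\}$ and initial levels
$0.04$ and $0.01$. The families are tested alternately by Bonferroni,
$F_1$ at level $x=0.04+0.01\,r_2$ and then $F_2$ at level
$0.01+r_1x$, where $r_i$ is the fraction of $F_i$ rejected so far.

Suppose that $H_{22}$ is the only true null. Until it is rejected,
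$r_2\le1/2$, and the largest levels that the families can reach are
$0.045$ and $0.055$. These add up to twice the global level $0.05$.
Nevertheless, an error requires the $p$-value of $H_{22}$ to be at
most $0.055/2$, which has probability at most $0.0275$. Each largest
level matters only in proportion to the share of true nulls in its
family.
\end{example}

\subsection{Notation and definitions}\label{sec:notation}

The setting is that of QGS. There are $m\ge2$ disjoint nonempty
families $F_i=\{H_{i1},\dots,H_{in_i}\}$, containing $n$ hypotheses
in all, and $H_{is}$ has $p$-value $p_{is}\in[0,1]$. Denote the set
of true nulls in $F_i$ by $T_i$, and put $t_i=|T_i|/n_i$. The only
distributional assumption is
\begin{equation}\label{eq:valid}
\Pr(p_{is}\le u)\le u
\qquad\text{for all } H_{is}\in T_i \text{ and } u\ge0,
\end{equation}
which is automatic when $u>1$. The initial levels $\alpha_i$ and the
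transition coefficients $g_{ji}$, from $F_j$ to $F_i$, are constants
with
\begin{equation}\label{eq:design}
\alpha_i\ge0,\qquad \sum_{i=1}^m\alpha_i=\alpha,\qquad
g_{ji}\ge0,\qquad g_{jj}=0,\qquad \sum_{i=1}^m g_{ji}\le1.
\end{equation}
By the global FWER we mean the probability that some member of
$T_1\cup\dots\cup T_m$ is rejected. Control is strong if it holds
whatever the sets $T_i$ are.

\section{Main Results}\label{sec:main}

We recall the procedure, state its error guarantee, and explain how
the proof differs from earlier arguments.

\subsection{Multi-family problem}

Algorithm~\ref{alg:retest} is Algorithm~2 of QGS. Its first stage
needs no separate description, since the last sum in
\eqref{eq:update} is zero when $k=1$. We call the step for one pair
$(k,i)$ a \emph{test} of $F_i$, even if nothing in $F_i$ is left to
reject.

\begin{algorithm}[htbp]
\caption{The retesting procedure of Qiu, Guo and Sarkar}
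\label{alg:retest}
\begin{flushleft}
\textbf{Initialization.} All sets $R_{i(0)}$ are empty.

\medskip
\textbf{Stage $k=1,2,\dots$.} For $i=1,\dots,m$ in turn, compute the
level
\begin{equation}\label{eq:update}
\alpha_{i(k)}=\alpha_i
+\sum_{j<i}\frac{|R_{j(k)}|}{n_j}\,g_{ji}\,\alpha_{j(k)}
+\sum_{j>i}\frac{|R_{j(k-1)}|}{n_j}\,g_{ji}\,\alpha_j
\end{equation}
and the rejection set
\[
R_{i(k)}=R_{i(k-1)}\cup\{H_{is}:p_{is}\le\alpha_{i(k)}/n_i\}.
\]

\textbf{Stopping rule.} End after the first stage that adds no
rejection or leaves no hypothesis unrejected.
\end{flushleft}
\end{algorithm}

\subsection{Global FWER control and a special case}

\begin{theorem}[QGS, Theorem~3.1]\label{thm:main}
If \eqref{eq:valid} and \eqref{eq:design} hold, then the global FWER
of Algorithm~\ref{alg:retest} is at most $\alpha$, for every
configuration of true nulls and every dependence among the
$p$-values.
\end{theorem}

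The proof in Appendix~\ref{app:main} takes $a_i$ to be the largest
level that $F_i$ can have while no true null has been rejected.
It reads the inequality
$a_i\le\alpha_i+\sum_j(1-t_j)g_{ji}a_j$ off \eqref{eq:update}.
Summing over $i$ gives $\sum_it_ia_i\le\alpha$, and the left side
bounds the FWER.

\begin{remark}
The maximum over data sets must be taken before the sum over
families. A bound on the sum of the levels within each run would not
suffice. For example, assigning all of $\alpha$ to the smaller of two
independent uniform $p$-values uses total level $\alpha$ but has
error rate $2\alpha-\alpha^2$. The inequalities for the separate
families survive maximization because their coefficients are
nonnegative. The same observation about suprema appears in the proof
of the fixed-point theorem of \citet{tarski1955}, although we do not
use that theorem.
\end{remark}

QGS also study families arranged in two layers, with transfers only
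between the layers. In each stage, the first layer is tested
simultaneously, using the initial levels and previous rejections of
the second. The second layer is then tested simultaneously, using
the current levels and rejections of the first. This procedure needs
no separate error calculation.

\begin{corollary}[Two-layer procedure; QGS, Theorem~6.1]
Under \eqref{eq:valid} and \eqref{eq:design}, the two-layer procedure
(Algorithm~3 of QGS) has global FWER at most $\alpha$.
\end{corollary}

\begin{proof}
Number the families so that the first layer comes first. Since
$g_{ji}=0$ within a layer, \eqref{eq:update} has only backward terms
in the first layer and only forward terms in the second. These are
the two-layer updates, so the procedure is an instance of
Algorithm~\ref{alg:retest}.
\end{proof}

\paragraph{Relationship to the original proof.}
In their Appendices~A.2 and~A.3, QGS define bounds $\alpha_i^*$
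recursively by putting $1-t_j$ in place of the rejection fractions
in \eqref{eq:update}. They show by induction that these bound the
levels up to the first error. To obtain
$\sum_it_i\alpha_i^*\le\alpha$, they introduce
\[
f(j)=\sum_{i\le j}\Bigl[t_i+(1-t_i)\sum_{l>j}g_{il}\Bigr]\alpha_i^*
+\sum_{i>j}\Bigl[t_i+(1-t_i)\sum_{l>j}g_{il}\Bigr]\alpha_i,
\]
prove that $f$ is nonincreasing, and estimate $f(1)$ and $f(m-1)$.
We keep the form of their target inequality and their final union
bound. The recursion, the induction, the function $f$, its
monotonicity and its two endpoint estimates are all dispensed with.
The summation that takes their place expresses the familiar view of
significance level as a quantity that recycling moves but does not
create \citep{bretz2009,burman2009}.

\paragraph{Relationship to general testing principles.}
Another possible route is the sequential rejection principle
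\citep[Theorem~1 and Section~3]{gs2010}, itself proved by induction.
One would define thresholds for every possible rejection set, show
that they increase with that set, and compare them with the levels
in \eqref{eq:update}. The bound on the sum of the true-null
thresholds would still have to be proved, since the principle takes
single-step validity as a hypothesis. With our choice of thresholds,
only this last task remains. One could also try to show that the
matched graph of \citet{bretz2009} rejects everything that
Algorithm~\ref{alg:retest} rejects, as QGS observe in simulations.
That would require a proof of the containment in addition to the
validity of the graphical procedure.

\section{An Extension to Other Updates and Components}
\label{sec:extension}

The argument makes no use of the order of the families and little
use of the Bonferroni form of the tests. This section, which is not
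needed for Theorem~\ref{thm:main}, records what else it proves.

\subsection*{Setup}

Let each family have a component procedure whose rejection set
$\mathcal R_i(a)\subseteq F_i$ at level $a\ge0$ is a function of the
$p$-values and is nondecreasing in $a$. Following the error rate
functions of \citet{dtw2008}, suppose that
\begin{equation}\label{eq:component}
\Pr\{\mathcal R_i(a)\cap T_i\ne\varnothing\}\le e_i(T_i)\,a
\qquad\text{for every fixed } a\ge0,
\end{equation}
where $e_i$ is a prespecified function from the subsets of $F_i$ to
$[0,1]$ that is nondecreasing under inclusion. Under
\eqref{eq:valid}, Bonferroni qualifies with $e_i(A)=|A|/n_i$.

\subsection*{Procedure}

Families are tested one at a time, and all rejections are kept.
The next family, its level and the decision to stop may depend
measurably on all the $p$-values. Just before a test, let $A_j$ be
the unrejected part of $F_j$, and let $b_j$ be the largest of
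$\alpha_j$ and the levels used for $F_j$ so far. The only restriction
is that a test of $F_i$ must use a level $a$ with
\begin{equation}\label{eq:general}
0\le a\le\alpha_i+\sum_{j=1}^m\{1-e_j(A_j)\}\,g_{ji}\,b_j.
\end{equation}

\begin{theorem}\label{thm:general}
Under \eqref{eq:design} and the assumptions on the components above,
every finite or infinite sequence of tests obeying
\eqref{eq:general} has global FWER at most $\alpha$.
\end{theorem}

Appendix~\ref{app:general} contains the proof. We mention two cases.

\paragraph{Case 1: feedback from current levels.}
For $k\ge2$, the factor $\alpha_j$ in the last sum of
\eqref{eq:update} may be replaced by $\alpha_{j(k-1)}$. This can add
rejections. In the design of Example~\ref{ex:two}, take
$(p_{11},p_{12},p_{21},p_{22})=(0.010,0.025,0.001,0.5)$. The first
stage uses levels $0.04$ and $0.03$ and rejects $H_{11}$ and
$H_{21}$. Algorithm~\ref{alg:retest} retests $F_1$ at level $0.045$
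and finds nothing further. The modified rule uses
$0.04+0.03/2=0.055$ and also rejects $H_{12}$.

\paragraph{Case 2: truncated Holm components.}
For $\gamma\in[0,1]$, the truncated Holm procedure of
\citet{dtw2008} is the step-down test with thresholds
$a\{\gamma/(n_i-r+1)+(1-\gamma)/n_i\}$, $r=1,\dots,n_i$. The first
true null that it rejects has rank at most $n_i-|T_i|+1$, and hence
$p$-value at most $a\{\gamma/|T_i|+(1-\gamma)/n_i\}$. By
\eqref{eq:valid} and the union bound, \eqref{eq:component} holds with
\[
e_i(\varnothing)=0,\qquad
e_i(A)=\gamma+(1-\gamma)|A|/n_i\quad(A\ne\varnothing).
\]
Algorithm~\ref{alg:retest} therefore stays valid under arbitrary
dependence with these components, provided that each rejection
fraction is replaced by $1-e_j(A_j)$. Ordinary Holm is the case
$\gamma=1$. QGS list components other than Bonferroni as future
work; such components were already available in the forward-only
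framework of \citet{qyg2026} and, with different updates, in
superchain procedures \citep{kd2013}.

\section{Concluding Remarks}\label{sec:conclusion}

The procedure of QGS is valid for a simple reason. Before the first
error, family $F_j$ passes on at most the fraction $1-t_j$ of its
largest level, and its true nulls are exposed to at most the
remaining fraction $t_j$. Adding over the families cancels the
transfers and leaves $\alpha$. The testing order and the different
treatment of forward and backward transfers play no part in this
calculation. Within the limit \eqref{eq:general}, they can be chosen
for clinical relevance and power.

\section*{Appendix}

\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix the sets $T_1,\dots,T_m$. Call a test \emph{clean} if no true
null has been rejected before it. Let $a_i$ be the largest of
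$\alpha_i$ and the levels of all clean tests of $F_i$, over all
stages and all $p$-value vectors in $[0,1]^n$. There are only
finitely many such levels, because a run has at most $n+1$ stages and
each level is determined by the preceding rejection sets. Thus $a_i$
is a finite, nonrandom constant.

Consider \eqref{eq:update} at a clean test of $F_i$. The rejection
fraction of each $F_j$ is at most $1-t_j$. The level multiplying it
is either $\alpha_j$ or the level of an earlier, hence clean, test of
$F_j$, so it is at most $a_j$. Taking the maximum, we get
\begin{equation}\label{eq:balance}
a_i\le\alpha_i+\sum_{j=1}^m(1-t_j)\,g_{ji}\,a_j,
\end{equation}
the case $a_i=\alpha_i$ being trivial. Summing over $i$ and using
\eqref{eq:design} gives $\sum_ia_i\le\alpha+\sum_j(1-t_j)a_j$, that
is,
\begin{equation}\label{eq:budget}
\sum_{i=1}^m t_ia_i\le\alpha.
\end{equation}

If any true null is rejected, then the first test that rejects one is
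clean, so $p_{is}\le a_i/n_i$ for some $i$ and some $H_{is}\in T_i$.
By the union bound, \eqref{eq:valid} and \eqref{eq:budget},
\[
\operatorname{FWER}
\le\sum_{i=1}^m\sum_{H_{is}\in T_i}\Pr(p_{is}\le a_i/n_i)
\le\sum_{i=1}^m t_ia_i\le\alpha.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
The events that an error occurs within the first $K$ tests increase,
as $K\to\infty$, to the event that an error occurs. We may therefore
assume that there are at most $K$ tests, with $K$ fixed. Since
$\alpha_i\le b_i$, $g_{ii}=0$ and $g_{ji}\le1$, a level obeying
\eqref{eq:general} is at most $\sum_jb_j$. This sum starts at
$\alpha$ and at most doubles with each test, so no level exceeds
$2^K\alpha$.

Define $a_i$ as in Appendix~\ref{app:main}, with a supremum in place
of the maximum; it is finite by the preceding bound. In this proof
let $t_i$ stand for $e_i(T_i)$. At a clean test we have
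$b_j\le a_j$ and $A_j\supseteq T_j$, whence $1-e_j(A_j)\le1-t_j$.
So \eqref{eq:general} gives \eqref{eq:balance}, and summation gives
\eqref{eq:budget}.

The first test that rejects a true null is clean. If it is a test of
$F_i$, its level is at most $a_i$, and therefore
$\mathcal R_i(a_i)\cap T_i\ne\varnothing$. By the union bound and
\eqref{eq:component}, the FWER is at most $\sum_it_ia_i\le\alpha$.
\end{proof}

\begin{thebibliography}{12}

\bibitem[Bretz et~al.(2009)]{bretz2009}
F.~Bretz, W.~Maurer, W.~Brannath, and M.~Posch.
A graphical approach to sequentially rejective multiple test
procedures. \emph{Statistics in Medicine}, 28:586--604, 2009.

\bibitem[Burman et~al.(2009)]{burman2009}
C.-F. Burman, C.~Sonesson, and O.~Guilbaud.
A recycling framework for the construction of Bonferroni-based
multiple tests. \emph{Statistics in Medicine}, 28:739--761, 2009.

\bibitem[Dmitrienko et~al.(2003)]{dow2003}
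A.~Dmitrienko, W.~W. Offen, and P.~H. Westfall.
Gatekeeping strategies for clinical trials that do not require all
primary effects to be significant.
\emph{Statistics in Medicine}, 22:2387--2400, 2003.

\bibitem[Dmitrienko et~al.(2008)]{dtw2008}
A.~Dmitrienko, A.~C. Tamhane, and B.~L. Wiens.
General multistage gatekeeping procedures.
\emph{Biometrical Journal}, 50:667--677, 2008.

\bibitem[Dmitrienko et~al.(2011)]{dkt2011}
A.~Dmitrienko, G.~Kordzakhia, and A.~C. Tamhane.
Multistage and mixture parallel gatekeeping procedures in clinical
trials. \emph{Journal of Biopharmaceutical Statistics},
21:726--747, 2011.

\bibitem[Goeman and Solari(2010)]{gs2010}
J.~J. Goeman and A.~Solari.
The sequential rejection principle of familywise error control.
\emph{The Annals of Statistics}, 38:3782--3810, 2010.

\bibitem[Guilbaud(2007)]{guilbaud2007}
O.~Guilbaud.
Bonferroni parallel gatekeeping: transparent generalizations,
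adjusted $p$-values, and short direct proofs.
\emph{Biometrical Journal}, 49:917--927, 2007.

\bibitem[Holm(1979)]{holm1979}
S.~Holm.
A simple sequentially rejective multiple test procedure.
\emph{Scandinavian Journal of Statistics}, 6:65--70, 1979.

\bibitem[Kordzakhia and Dmitrienko(2013)]{kd2013}
G.~Kordzakhia and A.~Dmitrienko.
Superchain procedures in clinical trials with multiple objectives.
\emph{Statistics in Medicine}, 32:486--508, 2013.

\bibitem[Qiu et~al.(2026a)]{qgs2026}
Z.~Qiu, W.~Guo, and S.~Sarkar.
A family-level graphical gatekeeping procedure with iterative
retesting. arXiv:1611.03439, version of November 2026; first posted
in November 2016.

\bibitem[Qiu et~al.(2026b)]{qyg2026}
Z.~Qiu, L.~Yu, and W.~Guo.
A graphical framework for testing hierarchically structured
hypothesis families. arXiv:1812.00250, version of April 2026.

\bibitem[Tarski(1955)]{tarski1955}
A.~Tarski.
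A lattice-theoretical fixpoint theorem and its applications.
\emph{Pacific Journal of Mathematics}, 5:285--309, 1955.

\end{thebibliography}

\end{document}
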